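# Locking of enthalpy schemes in optimal control problems with bounds on the cooling rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the explicit and implicit enthalpy finite difference schemes for the two-phase Stefan problem with a sharp melting point and no heat sources, in any dimension. Under the usual stability estimates, including a bound on the spatial variation of the enthalpy, the mesh time derivative of the temperature converges locally in $L_q$ for every $q<2$. If $\tau=O(h^2)$, it converges locally in $L_2$ if and only if no change of phase takes place.

We apply this to boundary control of an initially liquid slab with pointwise bounds on the time derivative of the state. Suppose that the liquid has constant heat capacity, the initial data are compatible with the bounds, and $\tau=O(h^2)$. If the bounds are imposed at the nodes, or by an $L_q$ penalty with $q\geqslant2$ and a vanishing parameter, then the mesh optimal controls converge to the solution of the problem in which solidification is forbidden. This limit can be wrong even when no constraint is active at the true optimum. An $L_q$ penalty with $q<2$ and a sufficiently slowly vanishing parameter gives the correct limit.

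**Key words:** optimal control, Stefan problem, enthalpy method, constraint on time derivative, defect measure, locking

## Introduction

In continuous casting the cooling has to produce a solid shell, but it must not be so fast that the shell cracks. This leads to optimal control of a Stefan problem with bounds on the temperature and on its time derivative. The state equation is usually written for the enthalpy and solved on a fixed mesh (see, e.g., [2]).

With casting among their motivations, Lapin, Laitinen and Lapin [1] proposed a numerical treatment of such bounds for the linear heat equation with distributed control. They use an explicit scheme and restrict the time difference of the state at every node. Whether this approximation remains valid in the presence of latent heat is the question answered here.

Convergence of enthalpy schemes is classical [3], [4], and error estimates for the temperature are known [5], [6]. Approximations of control problems for the Stefan equation are justified in [7]–[9]. Closest to our setting is the work of Roubíček and Verdi [8], where state constraints in a casting problem are penalized and convergence is proved under a condition linking the penalty parameter to the mesh. For the time derivative, however, the standard estimates give only weak convergence. It is also well known from computations that nodal temperature histories have a stepwise form [10]. We know of no theorem that describes the effect of these steps on the limit of the time derivative or on a control problem.

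We show that the steps leave a singular defect in $L_2$. For $\tau=O(h^2)$ this defect is comparable to a dissipation measure of the exact solution, and that measure vanishes exactly when there is no change of phase (Theorem 1). The result is local and holds in any dimension for stable sequences of mesh solutions. It assumes bounded variation of the enthalpy, but no smoothness or nondegeneracy of the free boundary. A uniform bound on the mesh time derivative excludes a change of phase under the weaker condition $\tau=o(h)$ (Theorem 2), and this condition is sharp.

For boundary control of an initially liquid slab these results give a dichotomy. Nodal bounds and $L_q$ penalties with $q\geqslant2$ lead to a control problem for the *linear* heat equation with the extra constraint that nothing solidifies (Theorem 3, for $\tau=O(h^2)$, constant heat capacity in the liquid and compatible initial data). In particular, for the explicit scheme no coupling of the mesh with a vanishing parameter repairs the quadratic Moreau–Yosida penalty. For $q<2$ a suitable coupling exists (Theorem 4), although we do not obtain it explicitly. The results of [1], which concern the linear equation, are not affected.

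The definition of a dissipation measure through increments follows an idea of Duchon and Robert [11] for the Euler equations. Energy dissipation for the Stefan problem itself is studied in [12].

## 1. The control problem and its approximation

Let $\lambda>0$ be the latent heat. Let $b$ be continuous on $\mathbb R$ and of class $C^1$ on $(-\infty,0]$ and on $[0,\infty)$, with $b(0)=0$ and $1\leqslant b'\leqslant b_1$. The lower bound only fixes the unit of time. Every value $E$ of the enthalpy has a unique representation

$$E=b(y)+\lambda\chi,\qquad 0\leqslant\chi\leqslant1,\quad \chi=1\ \text{ if } y>0,\quad \chi=0\ \text{ if } y<0. \tag{1}$$

The (Kirchhoff) temperature $y$ and the liquid fraction $\chi$ are nondecreasing Lipschitz functions of $E$, and the Lipschitz constant of $y$ is at most 1. Below, $E$, $y$ and $\chi$ are always related by (1).

Let $\Omega=(0,1)\times(\mathbb R/\mathbb Z)^{n-1}$, $n\geqslant1$, be a slab, $Q_T=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The state problem is

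$$E_t=\Delta y\ \text{ in } Q_T;\qquad y=g_u\ \text{ on }\Sigma;\qquad E(x,0)=b(y_0(x))+\lambda, \tag{2}$$

$$g_u(x,t)=y_0(x)+\sum_{i=1}^k\psi_i(x)\int_0^tu_i(s)\,ds .$$

Here $y_0\in C^2(\bar\Omega)$ is positive, and the functions $\psi_i\in C^1(\bar\Omega)$ describe the cooling zones. A weak solution has $E\in L_\infty(Q_T)$ and $y-g_u\in L_2(0,T;H^1_0(\Omega))$, and it takes the initial value in $H^{-1}(\Omega)$. It is unique, as one sees by testing the difference of two equations with $(-\Delta)^{-1}$ applied to the difference of the enthalpies. Its existence for admissible controls follows from Lemma 2. We denote its temperature by $y_u$.

Given $\bar u,V>0$ and constants $y_{\min}\leqslant y_0\leqslant y_{\max}$, put

$$U_{ad}=\{u\in L_2(0,T)^k:\ |u_i|\leqslant\bar u,\ \operatorname{Var}u_i\leqslant V,\ \ y_{\min}\leqslant g_u\leqslant y_{\max}\text{ on }\Sigma\}.$$

This set is convex and compact and contains zero. By the maximum principle its last condition is equivalent to $y_{\min}\leqslant y_u\leqslant y_{\max}$ in $Q_T$. The goal function is

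$$J(y,u)=\frac{\gamma_1}2\|y-y_d\|^2_{L_2(Q_T)}+\frac{\gamma_2}2\|y(T)-z_d\|^2_{L_2(\Omega)}+\frac\alpha2\|u-u_d\|^2_{L_2(0,T)},$$

with square integrable data, $\gamma_1,\gamma_2\geqslant0$ and $\alpha>0$. For a bounded interval $I=[dy_{\min},dy_{\max}]$ containing zero we consider the problem

$$\min_{u\in K}J(y_u,u),\qquad K=\{u\in U_{ad}:\ \partial_ty_u\in I\ \text{ a.e. in }Q_T\}. \tag{3}$$

Take a uniform mesh with steps $h$ and $\tau$, and let $t_j=j\tau$. We write $D_i$ for the forward difference quotient in $x_i$, $\nabla_h=(D_1,\dots,D_n)$, and $\Delta_h$ for the $(2n+1)$-point Laplacian. The backward and forward quotients in time are $\bar\partial$ and $\partial^+$. The enthalpy scheme is

$$\bar\partial E^j=\Delta_hy^{j-1+\theta},\qquad \theta\in\{0,1\},\qquad \tau\leqslant\frac{h^2}{4n}\ \text{ if }\theta=0, \tag{4}$$

at the interior nodes, with the nodal initial and boundary values from (2). It is explicit for $\theta=0$. For $\theta=1$ each step is a strictly convex minimization. In both cases the solution is unique and depends continuously on $u$. We use the notations

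$$(y^*)^j=y^{j-1+\theta},\qquad v=\bar\partial y,\qquad m=\lambda\bar\partial\chi,\qquad w=\bar\partial E=\bar\partial b(y)+m .$$

No two of $v,m,w$ have opposite signs, and

$$D_iy^*\,D_iv=\tfrac12\bar\partial(D_iy)^2+(\theta-\tfrac12)\tau(D_iv)^2. \tag{5}$$

A mesh function is identified with the function that is constant on the cells $(x+[-h/2,h/2)^n)\times(t_{j-1},t_j]$. When needed, we write $y_h[u]$, $v_h[u]$, and so on. The passage $h\to0$ always includes $\tau\to0$, with $\theta$ fixed.

Let $U^h_{ad}$ consist of the elements of $U_{ad}$ that are constant on each time step. Averaging over the time steps, denoted by $\Pi$, maps $U_{ad}$ into $U_{ad}^h$ and does not change $y_h[u]$. Moreover $\Pi u\to u$ in $L_2$. For $1\leqslant q<\infty$ and $\varepsilon\geqslant0$ the mesh control problem is

$$\min_{u\in U^h_{ad}}F_h(u),\qquad F_h(u)=J(y_h[u],u)+\frac1\varepsilon\int_{Q_T}\operatorname{dist}(v_h[u],I)^q\,dxdt. \tag{6}$$

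For $\varepsilon=0$ the last term stands for the nodal constraint $\tau\,dy_{\min}\leqslant y^j-y^{j-1}\leqslant\tau\,dy_{\max}$ used in [1]. By compactness, (6) has a solution whenever $F_h$ is finite somewhere.

The next two lemmas are standard for monotone schemes.

**Lemma 1.** *If $E$ and $\tilde E$ satisfy (4) at a node, then $\bar\partial(E-\tilde E)^+\leqslant\Delta_h(y^*-\tilde y^*)^+$ at this node.*

*Proof.* Put $Z=E-\tilde E$ and $z=y-\tilde y=aZ$, where $0\leqslant a\leqslant1$. For $\theta=0$ and $\theta=1$, respectively,

$$Z^j=\Big(1-\frac{2n\tau a}{h^2}\Big)Z^{j-1}+\frac\tau{h^2}\sum z^{j-1},\qquad \Big(1+\frac{2n\tau a}{h^2}\Big)Z^j=Z^{j-1}+\frac\tau{h^2}\sum z^j,$$

with the sums taken over the neighbouring nodes. All coefficients are nonnegative, so it remains to take positive parts. □

**Lemma 2.** *Uniformly in the mesh and in $u\in U_{ad}$, and for every $\Omega'\Subset\Omega$,*

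$$\|E_h\|_{L_\infty(Q_T)}+\max_j\|\nabla_hy_h^j\|_{L_2}+\|v_h\|_{L_2(Q_T)}\leqslant C,\qquad \max_j\|\nabla_hE_h^j\|_{L_1(\Omega')}\leqslant C(\Omega').$$

*If $u_h\to u$ in $U_{ad}$ as $h\to0$, then $y_h[u_h](t)\to y_u(t)$ in $L_2(\Omega)$ uniformly in $t$, and the enthalpies converge weakly.*

*Proof.* Compare $E$ with large positive and negative constants by Lemma 1 and sum over the interior nodes. The sum of $\Delta_hz$ is nonpositive when $z\geqslant0$ vanishes on the boundary, so $E$ is bounded.

Next multiply (4) by $v-\dot g$, where $\dot g=\bar\partial g_u$. This function vanishes on the boundary. By (5) and $wv\geqslant v^2$, in the mesh $L_2$ norms,

$$\|v\|^2+\tfrac12\bar\partial\|\nabla_hy\|^2+(\theta-\tfrac12)\tau\|\nabla_hv\|^2\leqslant(w,\dot g)+(\nabla_hy^*,\nabla_h\dot g).$$

For $\theta=0$ we have $\tau\|\nabla_hv\|^2\leqslant\|v\|^2+Ch$, the last term coming from the boundary nodes. The partial sums of $\tau(w^j,\dot g^j)$ are bounded, by summation by parts and the bounds on $E$ and $\operatorname{Var}u_i$. Since $\nabla_h\dot g$ is bounded, summation in $j$ gives the estimates for $\nabla_hy$ and $v$.

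Lemma 1, applied in both directions to $E$ and its shift, gives $\bar\partial|D_iE|\leqslant\Delta_h|D_iy^*|$ away from the boundary. Multiplying by a cutoff function of $x$ and summing by parts, we get the estimate for $\nabla_hE$.

By the Rellich and Arzelà–Ascoli theorems, a subsequence of $y_h$ converges in $L_2(\Omega)$ uniformly in $t$, while $E_h$ converges weakly. Relation (1) is preserved by monotonicity, and summation by parts in (4) shows that the limit solves (2). By uniqueness the whole sequence converges. □

## 2. Limits of mesh solutions, dissipation measure

Sections 2 and 3 use no boundary or initial conditions. Let $G$ be an open subset of $\mathbb R^{n+1}$ or of $Q_T$. We call a sequence of mesh functions with $h\to0$ *stable in $G$* if, on every compact $S\subset G$ and for small $h$, it satisfies (4) and

$$\|E_h\|_{L_\infty(S)}+\|\nabla_hy_h\|_{L_2(S)}+\|v_h\|_{L_2(S)}+\|\nabla_hE_h\|_{L_1(S)}\leqslant C(S). \tag{7}$$

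Below $\varphi$ is a nonnegative function in $C_c^\infty(G)$, and integrals without a domain are taken over $G$. If $\bar f_i$ denotes the mean of $f$ and its shift by $h$ in $x_i$, then

$$D_i(\varphi f)=\bar\varphi_iD_if+\bar f_iD_i\varphi. \tag{8}$$

**Lemma 3.** *A stable sequence has a subsequence such that $E_h\to E$ and $\nabla_hy_h\to\nabla y$ strongly, and $v_h\rightharpoonup y_t$ weakly, in $L_{2,loc}(G)$. The limit satisfies $y\in H^1_{loc}(G)$, $\chi\in BV_{loc}(G)$ and*

$$E_t=\Delta y,\qquad \partial_t\,b(y)^\pm\leqslant\Delta y^\pm. \tag{9}$$

*Proof.* We have $(E-\lambda)^+=b(y)^+$ and $E^-=b(y)^-$. Comparison with the constants $\lambda$ and $0$ in Lemma 1 therefore gives

$$\nu_h^\pm:=\Delta_h(y_h^*)^\pm-\bar\partial\,b(y_h)^\pm\geqslant0 .$$

Testing with $\varphi$ shows that $\nu_h^\pm$ are bounded in $L_{1,loc}$. Hence so are $m_h=\nu_h^+-\nu_h^-$ and $w_h$. Together with (7), this bounds $E_h$ and $\chi_h$ in $BV_{loc}(G)$. All the statements follow, except the strong convergence of the gradients.

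To obtain it, multiply (4) by $\varphi y_h^*$:

$$\int\nabla_hy_h^*\cdot\nabla_h(\varphi y_h^*)=\int E_h\,\partial^+(\varphi y_h^*)\to\int E\,(\varphi y)_t=\int\nabla y\cdot\nabla(\varphi y).$$

By (8) this means that $\int\varphi|\nabla_hy_h^*|^2\to\int\varphi|\nabla y|^2$. □

We need two known regularity results. Let $Q_r=B_r(x_0)\times(t_0-r^2,t_0+r^2)$, and let $\langle f\rangle_r$ be the mean value of $f$ over $Q_r$.

**Proposition 1.** ([13]; see also [14]) *If $E$ is locally bounded, $y\in H^1_{loc}(G)$ and $E_t=\Delta y$, then $y$ is continuous in $G$.*

**Proposition 2.** ([15]) *Let $U\geqslant0$ belong to $H^1(Q_{2r})$ and satisfy $U_t\leqslant\operatorname{div}(a\nabla U)$ with a measurable coefficient $1/b_1\leqslant a\leqslant1$. Then*

$$\sup_{Q_r}U^2+r^2\langle|\nabla U|^2\rangle_r\leqslant C(n,b_1)\langle U^2\rangle_{2r}.$$

For a limit from Lemma 3 define the distribution

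$$\mathcal D(\varphi)=\int\Big(\tfrac12\varphi_t|\nabla y|^2-y_t\nabla y\cdot\nabla\varphi-\varphi\,b(y)_ty_t\Big).$$

Without latent heat it would be zero, by the local energy identity. Omitting the argument $x$, put

$$d(t,t')=(\chi(t)-\chi(t'))(y(t)-y(t'))=|\chi(t)-\chi(t')|\,\big(|y(t)|+|y(t')|\big). \tag{10}$$

The second equality holds because $\chi(t)>\chi(t')$ implies $y(t)\geqslant0\geqslant y(t')$.

**Lemma 4.** *The distribution $\mathcal D$ is a nonnegative measure, singular with respect to the Lebesgue measure, and*

$$\mathcal D(\varphi)=\lim_{s\to0}\frac\lambda{s^2}\int\varphi\,d(t+s,t). \tag{11}$$

*Proof.* Let $\delta_sf=f(t+s)-f(t)$ and $Y=s^{-1}\int_t^{t+s}y\,dt'$. Then $\Delta Y=\delta_sE/s$ and $Y_t=\delta_sy/s$. Testing the first equation with $\varphi Y_t$ gives

$$\frac1{s^2}\int\varphi\,\big(\delta_sb(y)\,\delta_sy+\lambda\,d(t+s,t)\big)=\int\Big(\tfrac12\varphi_t|\nabla Y|^2-Y_t\nabla Y\cdot\nabla\varphi\Big).$$

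Since $y$ and $b(y)$ belong to $H^1_{loc}$, the limit $s\to0$ gives (11). In particular $\mathcal D\geqslant0$.

The set $Z=\{y=0\}$ is closed in $G$ by Proposition 1. Outside $Z$ the function $\chi$ is locally constant, so $\mathcal D=0$ there by (11). The Lebesgue differentiation theorem holds for the cylinders $Q_r$. It therefore suffices to prove that $\mathcal D(Q_r)=o(|Q_r|)$ at every density point $(x_0,t_0)$ of $Z$ at which $\langle y_t^2\rangle_r$ stays bounded.

By (9), Proposition 2 applies to $U=b(y)^\pm$, with $a=1/b'(y)$ where $U>0$ and $a=1$ elsewhere. For $M(r)=\sup_{Q_r}|b(y)|$ and small $r$ it gives

$$M(r)\leqslant C\Big(\frac{|Q_{2r}\setminus Z|}{|Q_{2r}|}\Big)^{1/2}M(2r)\leqslant\frac18M(2r).$$

Thus $M(r)=O(r^3)$, and the same proposition yields $\langle|\nabla y|^2\rangle_r=O(r^4)$. Take a standard cutoff function $\varphi$ equal to 1 on $Q_r$ and supported in $Q_{2r}$. As $b(y)_ty_t\geqslant0$,

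$$\frac{\mathcal D(Q_r)}{|Q_r|}\leqslant Cr^{-2}\langle|\nabla y|^2\rangle_{2r}+Cr^{-1}\langle|\nabla y|^2\rangle_{2r}^{1/2}\langle y_t^2\rangle_{2r}^{1/2}=O(r).\qquad\square$$

For a classical solution whose front moves with normal speed $\sigma$, formula (11) gives

$$\mathcal D=\frac\lambda2\sigma^2\big(|\nabla y|_{\rm solid}+|\nabla y|_{\rm liquid}\big)\,dS\,dt .$$

The next lemma shows that an irregular front cannot move without dissipation either.

**Lemma 5.** *$\mathcal D=0$ in $G$ if and only if $\chi_t=0$ in $G$.*

*Proof.* If $\chi_t=0$, then $\mathcal D=0$ by (11). Conversely, let $\mathcal D=0$. Then for every compact $S\subset G$

$$\int_Sd(t+s,t)\,dxdt=o(s^2),\qquad s\to0. \tag{12}$$

All norms below are taken over compact subsets of $G$.

*Step 1: a gradient estimate.* For $s>0$ let $\delta_s^2f=f(t+s)-2f(t)+f(t-s)$, and put

$$\zeta=\delta_s^2\chi,\qquad z=\frac1s\int_t^{t+s}y\,dt'-\frac1s\int_{t-s}^ty\,dt'.$$

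From (9),

$$s\Delta z=\lambda\zeta+\delta_s^2b(y). \tag{13}$$

Since $y_t$ and $b(y)_t$ are locally square integrable, $\|z\|_{L_2}=O(s)$ and $\|\delta_s^2b(y)\|_{L_2}=o(s)$.

Let $|t'-t|<s$. Subtract $\chi(t')$ from each of the three values of $\chi$ in $\zeta$ and use (10). This gives

$$|\zeta(t)|\,|y(t')|\leqslant d(t+s,t')+2d(t,t')+d(t-s,t').$$

Averaging in $t'$ and using (12), we get $\|\zeta z\|_{L_1}=o(s^2)$. Now test (13) with $\varphi z$:

$$s\int\varphi|\nabla z|^2=\frac s2\int z^2\Delta\varphi-\lambda\int\varphi\zeta z-\int\varphi z\,\delta_s^2b(y)=o(s^2).$$

Hence $\|\nabla z\|_{L_2}=o(s^{1/2})$.

*Step 2: $\chi$ has no jumps in time.* The function $\xi=\varphi\zeta$ is bounded in $L_\infty$ and in $BV$ uniformly in $s$. Its mollification $\xi_r$ in $x$ with radius $r$ therefore satisfies

$$\|\xi-\xi_r\|_{L_1}\leqslant Cr,\qquad \|\nabla\xi_r\|_{L_2}^2\leqslant\|\nabla\xi_r\|_{L_\infty}\|\nabla\xi_r\|_{L_1}\leqslant C/r .$$

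Testing (13) with $\xi_r$, we obtain

$$\int\varphi\zeta^2\leqslant Cr+\int\zeta\xi_r\leqslant Cr+Csr^{-1/2}\|\nabla z\|_{L_2}+o(s).$$

Take $r=\eta s$ with a fixed $\eta>0$. The right side is then $C\eta s+o(s)$. As $\eta$ is arbitrary, $\int\varphi\zeta^2=o(s)$.

Let $\varphi=1$ on a cylinder $G'\Subset G$. For almost every $x$ the function $\chi(x,\cdot)$ has locally bounded variation ([16], Section 3.11). If it has a jump of size $a$ in $G'$, then $\liminf s^{-1}\int\varphi\zeta^2dt\geqslant2a^2$. By Fatou's lemma, $\chi(x,\cdot)$ has a continuous representative in $G'$ for almost every $x$.

*Step 3: $\chi$ is constant in time.* With this representative, for all $t'<t''$ the function $P=\int_{t'}^{t''}y\,dt$ satisfies $\Delta P=E(t'')-E(t')$ on the base of $G'$. Hence $P\in H^2_{loc}$, and $\Delta P=0$ almost everywhere on $\{P=0\}$. So, outside one null set of points $x$, we have $\chi(x,t')=\chi(x,t'')$ for all rational $t'<t''$ such that $y(x,\cdot)=0$ on $[t',t'']$.

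The temperature vanishes on the open set $\{t:0<\chi(x,t)<1\}$. Therefore $\chi(x,\cdot)$ is locally constant on this set. A continuous function from an interval to $[0,1]$ with this property is constant. □

## 3. Convergence of the mesh time derivative

In this section the sequence is stable in $G$ and converges as in Lemma 3. We first show that the scheme has to reproduce the measure $\mathcal D$.

**Lemma 6.** *As $h\to0$,*

$$A_h(\varphi):=\int\varphi\,w_hv_h+(\theta-\tfrac12)\tau\sum_i\int\bar\varphi_i(D_iv_h)^2\ \to\ \int\varphi\,b(y)_ty_t+\mathcal D(\varphi).$$

*Proof.* Multiply (4) by $\varphi v_h$ and sum by parts. By (8) and (5),

$$A_h(\varphi)=\sum_i\int\Big(\tfrac12(\partial^+\bar\varphi_i)(D_iy_h)^2-\overline{(v_h)}_i\,D_iy_h^*\,D_i\varphi\Big).$$

Lemma 3 permits the passage to the limit in both terms. □

The scheme releases latent heat mainly at the steps where the temperature stays at zero, and these steps contribute nothing to $w_hv_h$. The next lemma controls the remaining steps. Let $\hat v^j(x)$ be the maximum of $|v|$ over the node $x$ and its neighbours at the levels $j$ and $j+1$. Put $\Gamma=2b_1+4n\tau/h^2$.

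**Lemma 7.** *At every node $|m^{j+1}-m^j|\leqslant\Gamma\hat v^j$. If $v^j\ne0$ at a node, then $|m^j|\leqslant\Gamma\max(\hat v^{j-1},\hat v^j)$ there.*

*Proof.* The first bound follows from $w^{j+1}-w^j=\tau\Delta_hv^{j+\theta}$ and $|w-m|\leqslant b_1|v|$.

If $y^l\ne0$, then $\chi^l$ is an endpoint of $[0,1]$, so $m^lm^{l+1}\leqslant0$. Hence

$$|m^l|+|m^{l+1}|=|m^{l+1}-m^l|\leqslant\Gamma\hat v^l .$$

If $v^j\ne0$, this applies with $l=j-1$ or with $l=j$. □

**Theorem 1.** *Let a sequence of solutions of (4) be stable in $G$ and converge as in Lemma 3. Let the measure $\mu$ be any weak limit point of $|v_h-y_t|^2dxdt$.*

*(a) We have $\mu\leqslant2\mathcal D$, and $v_h\to y_t$ strongly in $L_{q,loc}(G)$ for every $1\leqslant q<2$.*

*(b) Let $\tau\leqslant\kappa h^2$ with a fixed $\kappa$, as is always the case for the explicit scheme. Then $\mathcal D\leqslant C(n,b_1,\kappa)\mu$, and the following properties are equivalent:*

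1. *$v_h\to y_t$ strongly in $L_{2,loc}(G)$;*
2. *the functions $v_h^2$ are locally uniformly integrable;*
3. *$\chi_t=0$ in $G$.*

*Proof.* Pass to a subsequence that defines $\mu$. Then $v_h^2\,dxdt\rightharpoonup y_t^2\,dxdt+\mu$.

(a) Put $B(y)=\int_0^y(b'-1)^{1/2}$. The Cauchy–Schwarz inequality and $mv\geqslant0$ give $wv\geqslant v^2+(\bar\partial B(y))^2$. In the limit, $(B(y)_t)^2=b(y)_ty_t-y_t^2$. By weak lower semicontinuity,

$$\liminf\int\varphi\,w_hv_h\geqslant\int\varphi\,b(y)_ty_t+\mu(\varphi).$$

For $\theta=1$, Lemma 6 now gives $\mu\leqslant\mathcal D$.

For $\theta=0$ take any smooth function $z$. Since $4n\tau\leqslant h^2$,

$$\tau\sum_i\int\bar\varphi_i(D_iv_h)^2=\tau\sum_i\int\bar\varphi_i(D_i(v_h-z))^2+o(1)\leqslant\int\varphi(v_h-z)^2+o(1).$$

The right side tends to $\mu(\varphi)+\int\varphi(y_t-z)^2$. Letting $z\to y_t$ in $L_{2,loc}$, we see that the upper limit of the left side is at most $\mu(\varphi)$. Lemma 6 gives $\mu/2\leqslant\mathcal D$.

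By Lemma 4 the measure $\mu$ is singular. Given a compact $S$ and $\eta>0$, choose an open set $O$ with $|O|<\eta$ and $\mu(S\setminus O)=0$. Then $v_h\to y_t$ in $L_2(S\setminus O)$, and by Hölder's inequality $\int_{S\cap O}|v_h-y_t|^q\leqslant C\eta^{1-q/2}$. This proves the convergence in $L_q(S)$. It holds for the whole sequence because the argument applies to every subsequence.

(b) Now $\Gamma$ is bounded. By Lemma 7, both $w_hv_h$ and $\tau(D_iv_h)^2$ are bounded by a constant times the sum of $v_h^2$ over adjacent cells. Shifts by one cell do not change the weak limit of $v_h^2$, so Lemma 6 gives $\mathcal D\leqslant C(y_t^2\,dxdt+\mu)$. Since $\mathcal D$ is singular, $\mathcal D\leqslant C\mu$.

Property 1 implies property 2. Under property 2 the measure $\mu$ is both absolutely continuous and singular. Thus $\mu=0$ and $\mathcal D=0$, and Lemma 5 gives property 3. Under property 3 we have $\mathcal D=0$, so every limit point $\mu$ is zero, which is property 1. □

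When $v_h$ is bounded, the implicit scheme locks for much larger time steps.

**Theorem 2.** *Let a sequence of solutions of (4) be stable in $G$ and converge as in Lemma 3. If $\tau/h\to0$ and $|v_h|\leqslant\bar v$ in $G$ with a fixed constant $\bar v$, then $\chi_t=0$ in $G$.*

*Proof.* By Theorem 1 we may assume that $\theta=1$. Put $R=\Gamma\bar v$ and $\eta=3\tau R/\lambda$. Then $hR\to0$ and $\eta\to0$. Introduce the mesh functions

$$\rho_1=\max(\chi_h,1-\eta),\qquad\rho_0=\min(\chi_h,\eta).$$

We claim that

$$\bar\partial\rho_1\to0,\quad\bar\partial\rho_0\to0\quad\text{in }L_{1,loc}(G). \tag{14}$$

Suppose that $\bar\partial\rho_1^j<0$ at a node. Then $m^j<0$ and $\chi^{j-1}>1-\eta$. Since $\chi^{j-2}\leqslant1$, we have $m^{j-1}\geqslant-\lambda\eta/\tau=-3R$, and Lemma 7 gives $m^j\geqslant-4R$. For small $h$ it follows that $1/2\leqslant\chi^j<1$. Hence $y^j=0$ and $E^j\geqslant\lambda/2$ at this node.

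On the other hand $\Delta_hy^j=w^j<0$, so at some neighbour $y^j<0$ and $E^j<0$. By the last bound in (7), the cells with such a jump of $E$ have total measure $O(h)$ in any compact set. Therefore $\int\varphi(\bar\partial\rho_1)^-\leqslant ChR\to0$. Also

$$\int\varphi\,\bar\partial\rho_1=\int(1-\rho_1)\,\partial^+\varphi=O(\eta).$$

This proves (14) for $\rho_1$. The proof for $\rho_0$ is the same with the two phases exchanged.

If $v^j\ne0$ at a node, then Lemma 7 gives $|m^j|\leqslant R$ and $|m^{j-1}|\leqslant2R$, and one of $\chi^{j-1},\chi^j$ equals 0 or 1. So the values $\chi^{j-2},\chi^{j-1},\chi^j$ all lie in $[0,\eta]$ or all lie in $[1-\eta,1]$. By (14),

$$\int\varphi\,|v^j|\,(|m^j|+|m^{j-1}|)\to0 .$$

Finally, summation by parts and $\tau\Delta_hv^j=w^j-w^{j-1}$ give

$$A_h(\varphi)=\frac12\int\varphi\,v^j(w^j+w^{j-1})+\frac\tau4\int v^2\Delta_h\varphi\leqslant b_1\bar v^2\int\varphi+o(1).$$

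By Lemma 6 the measure $\mathcal D$ is absolutely continuous. It vanishes by Lemma 4, and Lemma 5 completes the proof. □

## 4. Limits of the mesh control problems

To identify the limit of (6) for $q\geqslant2$, we assume that the liquid has constant heat capacity and that the initial cooling rate is strictly admissible:

$$b(y)=cy\ \text{ for }y\geqslant0,\qquad dy_{\min}<c^{-1}\Delta y_0<dy_{\max}\ \text{ in }\bar\Omega. \tag{15}$$

Consider problem (3) with solidification forbidden:

$$\min_{u\in K_0}J(y_u,u),\qquad K_0=\{u\in K:\ y_u\geqslant0\text{ in }Q_T\}. \tag{16}$$

**Lemma 8.** *Let (15) hold. For $u\in K_0$ the state satisfies $\chi\equiv1$ and $cy_t=\Delta y$, and $v_h[u]\in I$ at all nodes if $h$ is small. Problem (16) has a unique solution $u^0$.*

*Proof.* Let $K_1=\{u\in U_{ad}:\ g_u\geqslant0,\ \partial_tg_u\in I\text{ on }\Sigma\}$. Taking traces of $y_u$ and of its time differences, we see that $K_0\subset K_1$.

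For $u\in K_1$ the solution of the linear scheme $c\bar\partial y=\Delta_hy^*$ is nonnegative by the mesh maximum principle. With $\chi\equiv1$ it is therefore the solution of (4). Its quotient $v$ satisfies the same linear scheme with boundary values in $I$, and the first step reads

$$cv^1-\theta\tau\Delta_hv^1=\Delta_hy_0 .$$

By (15) and the maximum principle, $v\in I$ for small $h$. Passing to the limit by Lemma 2, we get $\chi\equiv1$ and $u\in K_0$.

Thus $K_0=K_1$. This set is convex and compact and contains zero. The map $u\mapsto y_u$ is affine and continuous on it, so the goal function is continuous and strictly convex. □

**Theorem 3.** *Let (15) hold, and let $h\to0$ in one of the following regimes:*

*(i) $\tau\leqslant\kappa h^2$, $q\geqslant2$, and $\varepsilon=\varepsilon_h\geqslant0$ tends to zero in any manner;*

*(ii) $\tau/h\to0$ and $\varepsilon=0$.*

*Then (6) is solvable for small $h$. Any solutions $u_h$ of (6) converge in $L_2(0,T)^k$ to the solution $u^0$ of (16), and $\min F_h\to J(y_{u^0},u^0)$. In the limit state nothing solidifies.*

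*Proof.* By Lemma 8 the control $\Pi u^0$ satisfies the nodal constraint. Hence (6) is solvable, and by Lemma 2

$$\limsup F_h(u_h)\leqslant\lim F_h(\Pi u^0)=J(y_{u^0},u^0). \tag{17}$$

In particular $\operatorname{dist}(v_h[u_h],I)\to0$ in $L_2(Q_T)$. Since $I$ is bounded, the squares $v_h[u_h]^2$ are uniformly integrable. In regime (ii) they are uniformly bounded.

Let $u$ be the limit of a subsequence of $u_h$. By Lemma 2 the mesh states are stable in $Q_T$ and converge to the solution of (2). Theorem 1(b) or Theorem 2 gives $\chi_t=0$. As $t\to0$, we have $y(t)\to y_0$ in $L_2(\Omega)$ and $E(t)\to b(y_0)+\lambda$ in $H^{-1}(\Omega)$. Hence $\chi\equiv1$ and $y_u\geqslant0$.

The weak limit $\partial_ty_u$ takes its values in $I$, so $u\in K_0$. Finally, $J(y_u,u)\leqslant\liminf F_h(u_h)$ along the subsequence. With (17) this gives $u=u^0$ and the convergence of the values. Since $U_{ad}$ is compact, the whole sequence converges. □

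**Remark 1.** If $q>2$ and $\tau\leqslant\kappa h^2$, nothing solidifies in any limit state even when $\varepsilon>0$ is kept fixed. Indeed, (17) still bounds $v_h[u_h]$ in $L_q(Q_T)$, which suffices for Theorem 1(b).

Below the exponent 2 the locking disappears. Condition (15) is not needed, and the mesh steps are restricted only by (4). Put

$$\omega_q(h,\tau)=\sup_{u\in U_{ad}}\|v_h[u]-\partial_ty_u\|_{L_q(Q_T)}.$$

**Theorem 4.** *Let $1\leqslant q<2$. Then $\omega_q(h,\tau)\to0$ as $h,\tau\to0$. Suppose that $K\ne\emptyset$ and that $\varepsilon=\varepsilon_h>0$ satisfies*

$$\varepsilon_h\to0,\qquad\omega_q(h,\tau)^q/\varepsilon_h\to0 .$$

*Then (3) has a solution, and $\min F_h$ converges to its optimal value. The solutions of (6) have limit points in $L_2(0,T)^k$, and each of them solves (3).*

*Proof.* By Theorem 1(a) and the global $L_2$ bound of Lemma 2,

$$u_h\to u\ \text{ in }U_{ad}\quad\Longrightarrow\quad v_h[u_h]\to\partial_ty_u\ \text{ in }L_q(Q_T). \tag{18}$$

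Suppose that $\|v_h[u_h]-\partial_ty_{u_h}\|_{L_q}\geqslant2\eta>0$ along some sequence. By compactness we may assume that $u_h\to u$. Applying (18) to each fixed control $u_h$, choose a finer mesh $h'$ with $\|v_{h'}[u_h]-\partial_ty_{u_h}\|_{L_q}\leqslant\eta$. Then $\|v_h[u_h]-v_{h'}[u_h]\|_{L_q}\geqslant\eta$. But by (18) both sequences converge to $\partial_ty_u$. This contradiction proves that $\omega_q\to0$.

For every $\tilde u\in K$ we have

$$\min F_h\leqslant F_h(\Pi\tilde u)\leqslant J(y_h[\tilde u],\Pi\tilde u)+\omega_q^q/\varepsilon_h\to J(y_{\tilde u},\tilde u).$$

Let a subsequence of solutions $u_h$ of (6) converge to $u$. The penalty terms are bounded and $\varepsilon_h\to0$, so (18) gives $u\in K$. Also $J(y_u,u)\leqslant\liminf F_h(u_h)$. Hence $u$ solves (3), and the values converge. □

**Remark 2.** The proof gives no rate for $\omega_q$. Thus Theorem 4 shows that convergent choices of $\varepsilon_h$ exist, for instance $\varepsilon_h=h+\omega_q^{q/2}$, but it does not express them as a power of $h$.

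## 5. Examples

**Example 1 (a wrong limit with inactive constraints).** Let $b(y)=cy$ for $y\geqslant0$. Fix $\beta>\lambda$, $\sigma>0$ and $0<a<\sigma T$. Let $f$ be the increasing solution of

$$f'=\sigma\big(\beta-b(f)-\lambda\mathbf 1_{\{f>0\}}\big),\qquad f(0)=0 .$$

The travelling wave $y^\dagger=f(x_1+a-\sigma t)$ solves $E_t=\Delta y$. It is smooth and positive at $t=0$, and for $t>a/\sigma$ a solid layer grows from the face $x_1=0$.

Take $y_0=y^\dagger(\cdot,0)$, $\psi_1=1-x_1$ and $\psi_2=x_1$. Then $y^\dagger=y_{u^\dagger}$, where $u^\dagger$ consists of the values of $y^\dagger_t$ on the two faces. This control is bounded and has bounded variation, because $f'$ is monotone. Put $y_d=y^\dagger$, $z_d=y^\dagger(T)$ and $u_d=u^\dagger$. Choose any finite bounds, with $0\in I$, that $u^\dagger$ and $y^\dagger$ satisfy with a positive margin. Then (15) holds.

The unique solution of (3) is $u^\dagger$, its value is zero, and no constraint is active. However, $u^\dagger\notin K_0$. In both regimes of Theorem 3 the mesh optimal controls converge to $u^0\ne u^\dagger$, and the optimal values converge to a positive number. This happens in every dimension, however wide the interval $I$ is. The method of Theorem 4 converges to $u^\dagger$.

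**Example 2 (the condition $\tau/h\to0$ in Theorem 2 is sharp).** We let the front advance by exactly one node per step, a device familiar from [10]. Let $b(y)=y$, $\theta=1$, $\beta>\lambda$ and $\tau=h/\sigma$ with an arbitrary $\sigma>0$. For $p\in\mathbb Z$ put $\chi_p=0$ if $p\leqslant0$ and $\chi_p=1$ if $p\geqslant1$, and define

$$f_p=(\beta-\lambda\chi_p)\big(1-(1+\sigma h)^{-p}\big),\qquad E_p=f_p+\lambda\chi_p .$$

Then $f_p-f_{p-1}=\sigma h(\beta-E_p)$ for all $p$. It follows that $E^j(x)=E_p$ with $p=x_1/h-j$ solves (4), and that

$$v^j(x)=-\sigma^2(\beta-E_{p+1}).$$

On every bounded set this sequence is stable and $v_h$ is uniformly bounded, while the limit front $x_1=\sigma t$ moves. So Theorem 2 fails for every fixed positive ratio $\tau/h$.
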